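# A short proof that near-optimality of treatments is causally identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for an effective treatment can end once it is unlikely that an untried option is much better than the best one found. Håkansson, Lindblom, Gottesman and Johansson (2020) express this probability in terms of observational data, by a formula in which past and future trials may each be taken in any order. We give a shorter proof of their theorem. A one-step induction shows that conditioning on a history amounts to conditioning on the potential outcomes it reveals. Order invariance is then immediate, and the formula is a telescoping product. The argument uses no latent variable, likelihood factorization or treatment propensity. Two examples show how the ignorability and positivity assumptions must be read for the theorem to be true.

## 1 Introduction

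A patient who has tried several drugs must decide whether to try another. The decision depends on outcomes that have not been seen, so it has to draw on the records of earlier patients. Those records are incomplete, and the order of their trials was chosen in response to what was observed.

Håkansson et al. (2020), henceforth HLGJ, study this problem when the outcome of each treatment does not change over time. Their main result, Theorem 1, identifies the probability that some untried treatment is substantially better than all tried ones. Its proof has two parts. The first shows that the order of a history is irrelevant, by a seven-step calculation. This introduces a latent moderator, factorizes the probability of the whole history given the moderator, and cancels propensities in a ratio of mixtures. The second is a chain-rule expansion, in which conditioning on potential outcomes is exchanged for conditioning on observed histories.

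We replace both parts by one observation: *choosing an action reveals nothing about the potential outcomes, and seeing its result reveals one of them.* A history therefore carries the same information as an intersection of events. Intersections have no order, and conditional probabilities along a decreasing sequence of events telescope. The proof uses only the definition of conditional probability.

We work in the causal model of HLGJ and obtain their formula for every history, every permutation of it and every ordering of the untried actions for which the formula is defined. Two points in their hypotheses need to be made explicit: (i) ignorability concerns the potential outcomes jointly, as their causal model guarantees, and (ii) positivity, which is relative to a policy class, is too weak if that class is very small. Section 4.2 shows that the theorem is false if either point is disregarded.

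## 2 Related work

The closest work is HLGJ, whose Appendices A.1 and A.2 contain the only earlier proof of the theorem that we know of. The problem, the model and the formula are theirs. The formula is related to the g-computation formula of Robins (1986); see Dawid and Didelez (2010) for an overview.

The idea behind our lemma comes from the study of missing data (Rubin, 1976). The property that an observation can be replaced by the event it reports is called *coarsening at random* (Heitjan and Rubin, 1991; Gill et al., 1997). Grünwald and Halpern (2003) state it in essentially the form used here. It is known to hold when variables are revealed one at a time on the basis of values already seen (Gill and Robins, 1997; Robins and Gill, 1997). We claim no novelty for this principle. Our contribution is to reduce the whole theorem of HLGJ to it, and we prove the case we need directly.

Conditioning on an unordered set of revealed values is also standard in adaptive optimization (Golovin and Krause, 2011). Related identification questions arise in active feature acquisition (von Kleist et al., 2023). The distinction between joint and single-action ignorability is that between strong and weak unconfoundedness (Imbens, 2000). None of these results is used in our proofs.

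## 3 Deciding when to end a search for treatments

Let $\mathcal A=\{1,\dots,k\}$ be a set of actions and $\mathcal Y\subset\mathbb R$ a discrete set of outcomes. A subject with covariates $X$ undergoes trials $(A_1,Y_1),\dots,(A_T,Y_T)$. Stopping counts as an action, $A_{T+1}=\mathrm{stop}$. The potential outcome of action $a$ at time $s$ is $Y_s(a)$.

We condition on $X=x$ throughout and suppress it. If $X$ is continuous, statements hold for almost every $x$. The history after $s$ trials is $H_s=((A_1,Y_1),\dots,(A_s,Y_s))$, and the event $H_s=h$ includes $T\ge s$. As in HLGJ, we consider histories with distinct actions, and write $a\notin h$ if $a$ is untried in $h$.

Observed subjects follow a distribution $p$. A policy $\pi$ in a class $\Pi$ maps each history to an untried action or to stop. Applying $\pi$ to the same population gives a distribution $p_\pi$, under which the potential outcomes have the same law as under $p$.

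Let $\mu(h)$ be the largest outcome in $h$, with $\max\emptyset=-\infty$. For a slack $\epsilon\ge0$, the *stopping criterion* is

$$
\rho(h)=\Pr\Big[\max_{a\notin h}Y(a)>\mu(h)+\epsilon\ \Big|\ H_s=h\Big], \tag{1}
$$

where $Y(a)$ is the time-independent potential outcome of Assumption 2 below. The probability may be taken under $p$ or any $p_\pi$ that gives $h$ positive probability. Lemma 1 shows that the choice does not matter.

## 4 Causal identification of the stopping criterion

We call a quantity *identifiable* if it is determined by the law of the observed trials under $p$.

**Identifying assumptions.** Under $p$ and each $p_\pi$, $\pi\in\Pi$, the following hold.

1. **Consistency:** $Y_s=Y_s(A_s)$ for $s\le T$.
2. **Stationarity:** $Y_s(a)=Y(a)$ for all $s$ and $a$. We write $W=(Y(1),\dots,Y(k))$.
3. **Positivity:** If $p_\pi(H_s=h)>0$, some ordering $\bar a$ of the untried actions has $p((A_{s+1},\dots,A_k)=\bar a\mid H_s=h)>0$. In particular, $p(H_s=h)>0$.
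4. **Ignorability:** $W\perp\!\!\!\perp A_s\mid H_{s-1}$.

**Remark 1** (Assumption 4 in the model of HLGJ). HLGJ write ignorability as $Y_s(a)\perp\!\!\!\perp A_s\mid H_{s-1}$. They also assume a causal graph, which their proof uses and which gives the joint form above. Indeed, without unobserved confounders, the graph makes $A_s$ a function of $H_{s-1}$ and an exogenous noise variable. This noise is independent of the covariates, the moderator, the outcome noise and the earlier action noise, which together determine $(W,H_{s-1})$. Hence $A_s$ is independent of $W$ given $H_{s-1}$. Assumption 4 thus adds nothing to their model, and we need nothing else from the graph.

### 4.1 Identification from revealed outcomes

For a history $h$, let

$$
E(h)=\bigcap_{(a,y)\in h}\{Y(a)=y\}
$$

be the event that the potential outcomes agree with $h$. Permuting $h$ does not change it.

**Lemma 1.** *Under Assumptions 1, 2 and 4, let $q$ be $p$ or any $p_\pi$, and suppose $q(H_s=h)>0$. Then*

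$$
q(W\in\cdot\mid H_s=h)=p(W\in\cdot\mid E(h)). \tag{2}
$$

The induction is in Appendix A.1. Since the right side of (2) ignores order, the lemma contains the order-invariance lemma of HLGJ.

We read a product of successive conditional probabilities from left to right, and set it to zero at the first vanishing factor. It is *defined* if no conditioning event of probability zero is met before then.

**Theorem 1** (HLGJ). *Suppose Assumptions 1–4 hold.*

*(a) Let $h_s$ be a history, $h(\mathcal I)_s$ any permutation of it, and $(a_{s+1},\dots,a_k)$ any ordering of the untried actions. For $\bar y=(y_{s+1},\dots,y_k)$, let $h(\mathcal I)_r$ be $h(\mathcal I)_s$ followed by $(a_{s+1},y_{s+1}),\dots,(a_r,y_r)$. Then*

$$
\rho(h_s)=\sum_{\bar y\in\mathcal Y^{k-s}}\mathbb 1\big[\max(\bar y)>\mu(h_s)+\epsilon\big]\prod_{r=s+1}^{k}p\big(Y_r=y_r\mid A_r=a_r,\,H_{r-1}=h(\mathcal I)_{r-1}\big) \tag{3}
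$$

*whenever the products with nonzero indicator are defined. One such choice of orderings therefore identifies $\rho(h_s)$, whatever the class $\Pi$.*

*(b) If $\Pi$ is the class of all non-repeating policies, or merely contains one policy that always tries all $k$ actions, then $\rho$ is identifiable at every history. In fact, so is the law of $W$.*

Appendix A.2 contains the proof. By Lemma 1, each factor in (3) is the ratio of the probabilities of two consecutive events $E(h(\mathcal I)_r)$, so the product collapses.

### 4.2 Limits of the assumptions

In both examples below, $k=3$, $\epsilon=0$, $Y(1)=0$, and $Y(2),Y(3)$ are independent fair bits. Let $h=((1,0))$ be the history in which only action 1 has been tried. The first action is chosen independently of $W$, so $\rho(h)=3/4$.

**Example 1** (Ignorability for one action at a time is not enough). We use Bernstein's example of pairwise independence. After $h$, choose action 2 with probability $3/4$ if $Y(2)=Y(3)$ and with probability $1/4$ if not. Otherwise choose action 3. Make all other choices uniformly among untried actions, and never stop early.

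Positivity holds for every $\Pi$. The event $Y(2)=Y(3)$ is independent of each single $Y(a)$, so $Y(a)\perp\!\!\!\perp A_s\mid H_{s-1}$ for each $a$ and $s$. But for the ordering $(2,3)$, the product in (3) at $\bar y=(0,0)$ is $\frac12\cdot\frac34=\frac38$. The right side of (3) is therefore $5/8$, not $3/4$.

The causal graph of HLGJ excludes this example. It does satisfy stationarity, which is the reason they give for exchanging potential outcomes and observed histories in their chain rule. That exchange fails here, so it needs a further argument, which Lemma 1 provides.

**Example 2** (Positivity for a very small policy class is not enough). Let $\Pi$ contain only the policy that tries action 1 and stops. In the data, every subject tries action 1, then action 2, and then action 3 exactly when $Y_2=1$.

The policy reaches only the empty history and $h$. In the data, each of these is followed by all remaining actions, in increasing order, with probability $1/2$. Hence Assumptions 1–4 hold. Replacing $Y(3)$ by $Y(2)Y(3)$ preserves the assumptions and the observed law, but changes $\rho(h)$ from $3/4$ to $1/2$. So identifiability cannot be asserted for an arbitrary $\Pi$ without a condition such as those in (a) and (b). The proof of HLGJ tacitly uses the condition in (a).

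## 5 Conclusion

We have derived the identification theorem of HLGJ from one induction and one telescoping product. The same lemma explains why the order of past trials is irrelevant, why future trials can be listed in any order, and why the stopping criterion does not depend on the policy. The latent moderator may be useful for modeling correlated outcomes, but identification does not need it.

## Broader impact

This note proposes no new clinical method. The examples suggest two checks for anyone applying the formula. Decisions to treat or stop should not depend on unrecorded information about the outcomes, even about how they are related. The data should also include searches that continue after each relevant intermediate result.

## References

- Dawid, A. P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys*, 4.
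- Gill, R. D. and Robins, J. M. (1997). Sequential models for coarsening and missingness. In *Proceedings of the First Seattle Symposium in Biostatistics*. Springer.
- Gill, R. D., van der Laan, M. J. and Robins, J. M. (1997). Coarsening at random: Characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*. Springer.
- Golovin, D. and Krause, A. (2011). Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42.
- Grünwald, P. D. and Halpern, J. Y. (2003). Updating probabilities. *Journal of Artificial Intelligence Research*, 19.
- Håkansson, S., Lindblom, V., Gottesman, O. and Johansson, F. D. (2020). Learning to search efficiently for causally near-optimal treatments. *Advances in Neural Information Processing Systems*, 33. arXiv:2007.00973.
- Heitjan, D. F. and Rubin, D. B. (1991). Ignorability and coarse data. *Annals of Statistics*, 19.
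- Imbens, G. W. (2000). The role of the propensity score in estimating dose-response functions. *Biometrika*, 87.
- Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7.
- Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine*, 16.
- Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63.
- von Kleist, H., Zamanian, A., Shpitser, I. and Ahmidi, N. (2023). Evaluation of active feature acquisition methods for static feature settings. arXiv:2312.03619.

## A Proofs of theorems

### A.1 Proof of Lemma 1 (Revealed outcomes)

We use induction on $s$. For $s=0$, both sides of (2) are the law of $W$. Let $h'$ be $h$ followed by $(a,y)$, with $q(H_{s+1}=h')>0$. By consistency and stationarity,

$$
\{H_{s+1}=h'\}=\{H_s=h\}\cap\{A_{s+1}=a\}\cap\{Y(a)=y\}.
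$$

Condition on these three events in turn. After the first, $W$ has law $p(W\in\cdot\mid E(h))$, by induction. The second leaves this law unchanged, by ignorability. The third is an event about $W$, so it replaces $E(h)$ by $E(h)\cap\{Y(a)=y\}=E(h')$. $\square$

### A.2 Proof of Theorem 1 (Identifiability)

**(a)** Fix $\bar y$ with a defined product, and put $E_r=E(h(\mathcal I)_r)$. Then $E_s=E(h_s)$ and $E_r=E_{r-1}\cap\{Y(a_r)=y_r\}$. By Assumptions 1, 2 and 4, the $r$th factor in (3) equals $p(Y(a_r)=y_r\mid H_{r-1}=h(\mathcal I)_{r-1})$. By Lemma 1, this is $p(E_r)/p(E_{r-1})$. The product in (3) is therefore

$$
\prod_{r=s+1}^{k}\frac{p(E_r)}{p(E_{r-1})}=\frac{p(E_k)}{p(E_s)}=p\big((Y(a_{s+1}),\dots,Y(a_k))=\bar y\mid E(h_s)\big). \tag{S1}
$$

If a factor vanishes, then $p(E_k)=0$ and (S1) still holds. Summing over $\bar y$ with $\max(\bar y)>\mu(h_s)+\epsilon$ gives $\rho(h_s)$, by Lemma 1.

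**(b)** Let $\pi\in\Pi$ always try all actions. For $w\in\mathcal Y^k$, let $g$ be the complete history that $\pi$ produces when $W=w$, so that $E(g)=\{W=w\}$. If $p(H_k=g)=0$, positivity gives $p(W=w)=p_\pi(H_k=g)=0$. Otherwise all factors along $g$ are defined, and their product is $p(W=w)$ by (S1) with $s=0$. The observed law thus determines the law of $W$, and hence $\rho$ by Lemma 1. $\square$
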